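\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{stassumption}[assumption]{Standing Assumption}

\newcommand{\bR}{\mathbb R}
\newcommand{\bB}{\mathbb B}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf 1}

\title{\LARGE\bf Linear convergence up to reordering in time-varying\\ constrained proximal network games with balanced weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider proximal network games with convex costs whose digraph and affine coupling constraints change at every step. We assume that the data are bounded, that a persistent normalized equilibrium exists, and that the weighted digraphs are balanced and uniformly connected over windows of fixed length. We design a semi-decentralized algorithm for which, over the infinite horizon and for all $\eps$ simultaneously, only $O(\log(1/\eps))$ windows have a residual or a step larger than $\eps$. This order is optimal among deterministic algorithms. The trajectory has finite length, and its limit is an equilibrium of every recurrent stage game. The limit is a persistent equilibrium if there are finitely many stage games, or if past games can be evaluated again. We also show that the earlier algorithm for this problem can fail to converge.
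\end{abstract}

\section{Introduction}

\subsection{Motivation: Equilibrium seeking under arbitrary switching}
In a proximal network game, each agent trades a private convex cost against the distance from a weighted average of its neighbors. Opinion dynamics and constrained consensus have this form \cite{gram}. When the neighbors and the shared constraints change over time, one looks for a profile that is an equilibrium of all sufficiently late games.

No algorithm can promise a small error at a given time, because an informative constraint may first appear arbitrarily late. One can still ask whether the strategies settle, and how often they are more than $\eps$ from satisfying the current equilibrium conditions.

\subsection{Literature overview: Network games and cutting planes}
Proximal games were studied in \cite{gram,async}, either with switching graphs or with coupling constraints; see also \cite{fullmer}. Cenedese, Belgioioso, Grammatico and Cao \cite{source} let both vary. Their Theorem~1 asserts convergence to a persistent equilibrium, without a rate, when every digraph is strongly connected and has self-loops. Related work treats a fixed game over a varying network \cite{bng}, or games that stabilize or drift slowly \cite{duv,bianchi}. We know of no rate for the problem of \cite{source}.

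Our tools come from convex geometry. Cutting planes on a small block of variables are combined with gradient steps on a large block in \cite{gladin}, and \cite{fomin} removes the need for accurate inner solutions. Both concern a single saddle-point problem.

For adversarial cuts in $\bR^d$, the sum of the distances from a hidden point to the first $T$ hyperplanes can be kept at $O(d\log T)$ or $e^{O(d\log d)}$ \cite{golla}, and even at $O(d)$ \cite{cai}. These regret bounds do not control the motion of the query point. Nested convex body chasing \cite{argue,bubeck} bounds the total motion. A bounded sum, however, only limits the number of terms above $\eps$ to $O(1/\eps)$.

We borrow the two-block viewpoint from \cite{gladin,fomin}, and the use of volumes of thickened bodies at several scales from \cite{liu,golla}.

\subsection{Paper contribution}
Example~\ref{ex} shows that \cite[Th.~1]{source} is false as stated. The iterates can circle forever on a fixed doubly stochastic network, and they can violate the constraints by $\eps$ in order $\eps^{-2}$ steps. Theorem~\ref{th} replaces that result, using a new algorithm.
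\begin{itemize}
\item The iterates converge and have finite length. The residuals and steps, sorted by size, decay geometrically. No smoothness, strong convexity or error bound is imposed on the private costs.
\item The coordinator receives only sums. When the equilibrium persists from the start and valid bounds on two parameters are known, the estimate is explicit and has no direct dependence on the number of agents.
\item No single digraph has to be connected. Self-loops, compactness and Slater's condition are not needed.
\end{itemize}
The main new ingredient is a rule for following nested convex sets in $\bR^d$ with $O(d^2\log d\,\log(1/\eps))$ moves larger than $\eps$, for all small $\eps$ at once.

The theorem assumes bounded data, a persistent normalized equilibrium, and the balance and uniform connectivity of Assumption~\ref{as:bal}. For other weights, including those printed in \cite{source} for unbalanced digraphs, we obtain convergence only by a slow search (Proposition~\ref{pr:any}). Exact persistence of the limit is proved under recurrence or re-evaluation of the games.

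\section{Notation}

\subsection{Basic notation}
Norms are Euclidean, $\langle a,b\rangle_W=a^\top Wb$ and $\|a\|_W^2=\langle a,a\rangle_W$. The positive part of a vector is $[\,\cdot\,]_+$, and $\bB$ is the closed unit ball. We write $\prox_f(a)$ for the minimizer of $f+\frac12\|\cdot-a\|^2$. A matrix $A\in\bR^{N\times N}$ acts on $x=(x_1,\dots,x_N)\in\bR^{Nn}$ as $A\otimes I_n$, and $\Pi=I-\1\1^\top/N$.

\subsection{Geometric notation and classical facts}
A \emph{body} is a compact convex subset of $\bR^d$, $d\ge2$, with nonempty interior. Let $E$ be a body with centroid $p$.
\begin{enumerate}[(G1)]
\item Every closed halfspace containing $p$ contains at least $1/e$ of the volume of $E$ \cite{grun}.
\item $p-\frac1d(E-p)\subseteq E$ (Minkowski--Radon, see \cite{bf}).
\item If $E$ is an ellipsoid and a closed halfspace $H$ does not contain $p+\frac1{2d}(E-p)$, then $E\cap H$ lies in an explicitly computable ellipsoid of volume at most $e^{-1/(20d)}\vol E$ \cite[Sec.~3.3]{gls}.
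\end{enumerate}

\section{Mathematical setup and problem formulation}

\subsection{Mathematical formulation}
There are $N$ agents with strategies $x_i\in\bR^n$. At time $k=0,1,\dots$ they share the $M\ge1$ constraints $C(k)x=\sum_iC_i(k)x_i\le c(k)$. Given $x$, agent $i$ faces the problem
\begin{equation}\label{eq:game}
\begin{aligned}
\min_{\zeta\in\bR^n}\ &\bar f_i(\zeta)+\tfrac12\|\zeta-[A(k)x]_i\|^2\\
\text{s.t. }\ &C_i(k)\zeta+\textstyle\sum_{j\ne i}C_j(k)x_j\le c(k).
\end{aligned}
\end{equation}
The function $\bar f_i$ includes the indicator of the local feasible set.

\begin{stassumption}[Convexity]
Each $\bar f_i$ is proper, convex and lower semicontinuous.
\end{stassumption}

\begin{stassumption}[Row stochasticity]
Each matrix $A(k)=[a_{ij}(k)]$ is nonnegative and satisfies $A(k)\1=\1$.
\end{stassumption}

\subsection{Equilibrium concept and convergence}

\begin{definition}[p--GNWE \cite{source}]
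A profile $\bar x$ is a persistent generalized network equilibrium if, for all sufficiently large $k$ and all $i$, $\bar x_i$ solves \eqref{eq:game} with $x=\bar x$.
\end{definition}

\begin{example}[non-convergence]\label{ex}
Let $q$ be the left Perron vector of $A$. With its parameters $\delta_i$ and $\beta$ equal to $1$, the algorithm of \cite{source} is
\begin{align*}
\tilde x_i&=\prox_{\bar f_i/2}\big(\tfrac12(x_i+[Ax]_i-q_iC_i^\top\sigma)\big),\\
\tilde\sigma&=[\sigma+Cx-c]_+,\\
x_i^+&=x_i+\gamma q_i\big([(I+A)(\tilde x-x)]_i-q_iC_i^\top(\tilde\sigma-\sigma)\big),\\
\sigma^+&=\sigma+\gamma\big(\tilde\sigma-\sigma+C(\tilde x-x)\big).
\end{align*}
Take $N=n=2$, $A=\frac12\1\1^\top$ and $\gamma=\frac14$, and let $\bar f_i$ be the indicator of $2\bB$. Impose $\frac12\omega_k^\top(x_1+x_2)\le0$, where $\|\omega_k\|=1$. The origin, with zero multiplier, is an equilibrium at all times. All assumptions and parameter bounds of \cite[Th.~1]{source} hold.

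Start from $\sigma_0=0$ and $x_1=x_2=v_0$, with $\|v_0\|=1$. Fix numbers $s_k\ge0$ with $\sum_ks_k^2\le\frac14$. Choose $\omega_k$ so that $\omega_k^\top v_k=s_k$ and $\det(v_k,\omega_k)>0$. As long as the projection onto $2\bB$ is inactive, $\tilde x_i=v_k-\sigma_k\omega_k/8$ and
\[
v_{k+1}=v_k-\tfrac{\sigma_k+s_k}{32}\,\omega_k,\qquad
\sigma_{k+1}=\tfrac{31}{32}\sigma_k+\tfrac14s_k .
\]
Thus $\sigma_k\ge0$ and $\|\sigma\|_{\ell^2}\le8\|s\|_{\ell^2}\le4$. The total variation of $\|v_k\|^2$ is at most $\frac9{64}+(\frac9{64})^2<0.17$. By induction, $\omega_k$ always exists and the projection stays inactive.

Each step turns $v_k$ clockwise by at least $s_k/64$. For $s_k=1/(k+5)$, the iterates therefore circle the origin forever. If instead $s_k=\eps$ in the first $\lfloor1/(4\eps^2)\rfloor$ steps, each of these steps violates the constraint by $\eps$.
\end{example}

\subsection{Primal--dual characterization}
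Following \cite{rosen,source}, a coordinator broadcasts a price $\sigma\in\bR^M$, and agent $i$ uses the multiplier $\alpha_i(k)\sigma$ for a given weight $\alpha_i(k)>0$. Put $w_i=1/\alpha_i$ and $W=\operatorname{diag}(w_i)\otimes I_n$.

\begin{stassumption}[Scaling]\label{as:scale}
For all $i$ and $k$, $w_i(k)\le1$ and $\|C(k)W(k)^{-1/2}\|\le\frac12$.
\end{stassumption}

A constant rescaling of $\alpha$, $(C,c)$ and $\sigma$ achieves this whenever $C(k)$, $\alpha_i(k)$ and $1/\alpha_i(k)$ are bounded.

For $z=(x,\sigma)$ and the data $(A,\alpha,C,c)$ of time $k$, define
\begin{equation}\label{eq:br}
\begin{aligned}
\tilde x_i&=\prox_{\bar f_i}\big([Ax]_i-\alpha_iC_i^\top\sigma\big),& u&=x-\tilde x,\\
\tilde\sigma&=[\sigma+C\tilde x-c]_+,& \xi&=\sigma-\tilde\sigma .
\end{aligned}
\end{equation}
The \emph{residual} is $r(z,k)=(\|u\|_W^2+\|\xi\|^2)^{1/2}$. It vanishes exactly when
\[
\begin{gathered}
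0\in\partial\bar f_i(x_i)+x_i-[Ax]_i+\alpha_iC_i^\top\sigma\quad\text{for all }i,\\
0\le\sigma\perp c-Cx\ge0 .
\end{gathered}
\]
These conditions imply that every $x_i$ solves \eqref{eq:game}. Since $C\tilde x-c\le-\xi$, the residual also bounds infeasibility:
\begin{equation}\label{eq:feas}
\|[Cx-c]_+\|\le\|\xi\|+\tfrac12\|u\|_W\le\tfrac{\sqrt5}2\,r(z,k).
\end{equation}

\begin{definition}[pn--ENWE \cite{source}]
A pair $\bar z=(\bar x,\bar\sigma)$ is a persistent normalized extended network equilibrium if there is $\bar k$ such that $r(\bar z,k)=0$ for all $k\ge\bar k$.
\end{definition}

In that case $\bar x$ is a p--GNWE. We divide time into windows $T_t=\{tP,\dots,tP+P-1\}$ of known length $P$, and set
\[
\ca D_k(e)=\tfrac12\textstyle\sum_{i,j}w_i(k)a_{ij}(k)\|e_i-e_j\|^2 .
\]

\begin{assumption}[Balance and joint connectivity]\label{as:bal}
There is $\kappa\ge1$ such that, for all $t$ and all $e\in\bR^{Nn}$,
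\[
\sum_{k\in T_t}w(k)^\top(I-A(k))=0,\quad
\frac1P\sum_{k\in T_t}\ca D_k(e)\ge\frac{\|\Pi e\|^2}\kappa .
\]
\end{assumption}

If $A(k)$ ranges over a compact set of irreducible matrices, this holds with $P=1$ and $w(k)=q(k)$, the left Perron vector. It also holds with $w=\1$ and $P=N$ for a directed ring whose equally weighted edges are activated one at a time, cyclically.

In \cite{source} the choice is $\alpha_i=q_i$ rather than $\alpha_i=1/q_i$. The two agree up to scaling for doubly stochastic matrices. The proof in \cite{source} relies on monotonicity in the metric weighted by $q$. For general $C$, the price terms cancel in that metric only if $q_i\alpha_i$ does not depend on $i$.

Next we split the state isometrically as $z=(y,\theta)$, where
\[
y=\Pi x,\quad \theta=\big(N^{-1/2}\textstyle\sum_ix_i,\ \sigma\big)\in\bR^d,\quad d=n+M .
\]
For a state $z$ held fixed during window $t$, let
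\begin{align*}
r_t(z)^2&=\tfrac1P\textstyle\sum_{k\in T_t}r(z,k)^2,\\
G_t(z)&=\tfrac1P\textstyle\sum_{k\in T_t}\big(Wu-C^\top\xi,\ \xi\big)(k),
\end{align*}
and let $\ca Z_t=\{z:r_t(z)=0\}$.

\begin{lemma}[Separation]\label{lem:sep}
Under Assumption~\ref{as:bal}, every $z$ satisfies $\|G_t(z)\|\le\frac32r_t(z)$. Moreover, for every $\bar z=(\bar y,\bar\theta)\in\ca Z_t$,
\begin{equation}\label{eq:sep}
\langle G_t(z),z-\bar z\rangle\ge\tfrac14r_t(z)^2+\tfrac1{4\kappa}\|y-\bar y\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\subsection{On the existence of persistent equilibria}
Existence is decided by groups of windows whose size does not depend on $N$.

\begin{proposition}
Let Assumption~\ref{as:bal} hold, and let one of the sets $\ca Z_t$, $t\ge\bar t$, be bounded. These sets have a common point if and only if every $d+1$ of them do.
\end{proposition}
\begin{proof}
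A point $\bar z$ lies in $\ca Z_t$ if and only if $\langle G_t(z),z-\bar z\rangle\ge\frac14r_t(z)^2$ for all $z$; for sufficiency take $z=\bar z$. So $\ca Z_t$ is closed and convex. By \eqref{eq:sep}, all its points have the same $y$. Sets that meet pairwise thus lie in one affine space of dimension $d$. Helly's theorem and compactness finish the proof.
\end{proof}

From now on we make the existence assumption of \cite{source}, for the weights in use.

\begin{stassumption}[Existence]
There is a pn--ENWE $\bar z$. Neither $\bar z$ nor $\bar k$ is known.
\end{stassumption}

\section{Convergence result}
Let $\lambda=1/(4d^2)$, $\eta=\lambda/(1+\lambda)$ and $\ell=\ln(1/\eta)$. A \emph{frame} of a body $S$ is a body $E$ together with a point $p\in E$ such that
\begin{equation}\label{eq:frame}
p-\lambda(E-p)\subseteq S\subseteq E .
\end{equation}
The coordinator uses two routines.
\begin{itemize}
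\item \textsc{Build} returns a frame of a given body.
\item \textsc{Check} takes a previously returned pair $(E,p)$ and a body $S\subseteq E$, and returns a frame of $S$. It either keeps the pair or multiplies $\vol E$ by at most $e^{-1/\tau}$.
\end{itemize}
Lemma~\ref{lem:frame} provides them with $\tau=4$ using centroids and volumes, and with $\tau=20d$ using only ellipsoids and convex projections. Set
\[
\Gamma=6\tau d\ell .
\]

The algorithm, which we call TV--Cut--GNWE, takes any point $z^\circ=(y^\circ,\theta^\circ)$ and any guesses $R_0>0$, $\kappa_0\ge1$. It proceeds in \emph{runs} with parameters $(R,\hat\kappa)$, initially $(R_0,\kappa_0)$. In a run,
\[
\rho=1-\tfrac1{18\hat\kappa},\qquad \delta_m=R\,e^{-\ell\Gamma^m}\quad(m=0,1,\dots).
\]
A run maintains a convex set $K\subset\bR^d$ and a list $\ca L$ of pairs $(y,b)$, with $b$ affine on $\bR^d$. A pair records the hypothesis $\|y-\bar y\|^2\le b(\bar\theta)$. The run starts with $K=\theta^\circ+R\bB$, $\ca L=\{(y^\circ,R^2)\}$ and no frames, and repeats four steps.

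\begin{enumerate}
\item \emph{Centering.} Let $\nu$ be the number of windows already played in this run, $\bar m=\lfloor\log_\Gamma(\nu+1)\rfloor$ and $Q_0=K$. For the levels $m=0,\dots,\bar m$ in turn, obtain a frame $(E_m,p_m)$ of $S_m=Q_m+\delta_m\bB$, and put
\[
Q_{m+1}=Q_m\cap(p_m+2\delta_m\bB).
\]
Use \textsc{Build} if level $m$ is new or a lower frame has just changed. Otherwise apply \textsc{Check} to the stored frame. If \textsc{Check} changes it, we speak of a \emph{reset of order $m$}.

\item \emph{Selection.} For $m=0,\dots,\bar m+1$ let
\[
\mu_m=\min_{(y,b)\in\ca L}\ \max_{Q_m}b .
\]
Keep one minimizing pair for each $m$ and delete the others. Let $(y_t,b_t)$ be the pair kept for $\bar m+1$, and pick any $\theta_t\in Q_{\bar m+1}$.

\item \emph{Play.} Hold $z_t=(y_t,\theta_t)$ during window $t$ and evaluate \eqref{eq:br} at each time. Write $r_t=r_t(z_t)$, and let $g_t$ and $h_t$ be the $y$- and $\theta$-parts of $G_t(z_t)$.

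\item \emph{Cut.} Add to $\ca L$ the pair
\begin{equation}\label{eq:new}
\begin{aligned}
y'&=y_t-\tfrac19g_t,\\
b'(\vartheta)&=\rho\,b_t(\vartheta)+\tfrac29\langle h_t,\theta_t-\vartheta\rangle-\tfrac1{36}r_t^2,
\end{aligned}
\end{equation}
and replace $K$ by $K\cap\{b'\ge0\}$. If this set is empty, start a new run with parameters $(2R,2\hat\kappa)$.
\end{enumerate}
The sets $Q_m$ are nonempty, because $p_m\in S_m$ by \eqref{eq:frame}.

At each time, an agent hears its in-neighbors once and computes one proximal step. The coordinator receives $\sum_iC_i\tilde x_i$ and broadcasts $\xi$. At the end of a window it needs $n+1$ further scalar sums to form $h_t$ and $r_t$. It then broadcasts $h_t$, the next $\theta$ and its selection from the list. Each agent stores its own blocks of the $O(\log t)$ vectors $y$. The coordinator stores $K$, the frames and the functions $b$. As in \cite{source}, the iterates may leave the local feasible sets, while the responses $\tilde x_i$ do not.

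We measure progress by
\[
\Delta_t=r_t+\|z_{t+1}-z_t\|,\qquad \ca B(\eps)=\#\{t\ge0:\Delta_t>\eps\}.
\]

\begin{theorem}\label{th}
Under the standing assumptions and Assumption~\ref{as:bal}, TV--Cut--GNWE has the following properties, for any $z^\circ$, $R_0$ and $\kappa_0$.
\begin{enumerate}[(i)]
\item There is a constant $c_0$, depending on the instance, such that $\ca B(\eps)\le c_0\ln(2/\eps)$ for all $\eps\in(0,1]$. Hence $\sum_t\Delta_t^a<\infty$ for every $a>0$, and $z_t$ converges to some $z^*=(x^*,\sigma^*)$.
\item If $\bar k=0$, $\kappa_0\ge\kappa$ and $R_0\ge\|\bar z-z^\circ\|$, then
\[
\ca B(\eps)\le304\,\kappa_0\Gamma^2\ln\frac{228\,\kappa_0R_0}{\eps}\quad\text{for all }\eps\in(0,R_0].
\]
Here $\Gamma^2=O(d^2\ln^2d)$ with centroids, and $\Gamma^2=O(d^4\ln^2d)$ with ellipsoids.
\item The limit $z^*$ has zero residual for every cluster point of the data $(A,\alpha,C,c)(k)$. If the data take finitely many values, $z^*$ is a pn--ENWE and $x^*$ is a p--GNWE.
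\item Suppose that the agents can evaluate past games again. After each window, insert a repetition of a window of the current run, if there is one, so that an endless run repeats each of its windows infinitely often. Then the states held in the original windows converge to a pn--ENWE, with no recurrence assumption.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

Item (iv) requires stored data and access to former in-neighbors. Items (i)--(iii) use each game only at its own time.

\section{Sharpness and arbitrary weights}
A bisection argument shows that the logarithm is necessary, even for a centralized method.

\begin{proposition}\label{pr:low}
Consider any deterministic rule that chooses $z(k)$ from the costs and the games before time $k$. For every $n$ there is a sequence of games that satisfies all our assumptions with $N=2$, $M=P=\kappa=1$, $\bar k=0$ and $\|\bar z\|\le\sqrt{2n}$, and for which
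\[
\#\{k:r(z(k),k)>\eps\}\ge n\log_4\tfrac1{5\eps}\quad\text{for all }\eps>0 .
\]
\end{proposition}
\begin{proof}
Let $A=\frac12\1\1^\top$ and $\alpha_i=1$, and let $\bar f_i$ be the indicator of $[-1,1]^n$. Keep one interval per coordinate, initially $[-1,1]$, and visit the coordinates cyclically.

Let $\zeta$ denote the visited coordinate of $x_1$. If its current value is at least the midpoint of the interval, keep the leftmost quarter $[a,a']$ and impose $\frac12(\zeta-a')\le0$. Otherwise act symmetrically. In cycle $j=0,1,\dots$ every violation is at least $4^{-j}/4$, so the residual exceeds $4^{-j}/5$ by \eqref{eq:feas}. The intervals shrink to a point $v$, and $\bar z=(v,v,0)$ has zero residual at all times.
\end{proof}

This construction can be preceded by any number of void constraints. Hence no bound $r_t\le\phi(t)$ with $\phi(t)\to0$ holds for all admissible sequences, and a rate can only hold up to reordering.

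Without balance, convergence alone follows from a dense search, in the spirit of universal adaptive control \cite{mart}.

\begin{proposition}\label{pr:any}
Under the standing assumptions alone, there is an iteration such that $z(k)$ converges and $\sum_kr(z(k),k)^{D}<\infty$, where $D=Nn+M$. Items (iii) and (iv) of Theorem~\ref{th} hold for it, with $P=1$.
\end{proposition}
\begin{proof}
Nonexpansiveness of the two maps in \eqref{eq:br}, $\|A\|\le\sqrt N$ and Standing Assumption~\ref{as:scale} give $r(z,k)\le6\sqrt N\|z-\bar z\|$ for $k\ge\bar k$. Take a surjective curve $\phi:[0,1]\to[-1,1]^D$ with $\|\phi(s)-\phi(s')\|\le H|s-s'|^{1/D}$ \cite{milne}.

A run starts from $s=0$, plays $z^\circ+R\phi(s)$, and increases $s$ by $(r/(6\sqrt NHR))^D$ at each time. When $s>1$, a new run starts with $R$ doubled. Suppose that a run starts after $\bar k$ with $R\ge\|\bar z-z^\circ\|$. Then $\bar z=z^\circ+R\phi(\bar s)$ for some $\bar s$, and each increment is at most $\bar s-s$, so the run never ends.

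Thus there is a last run. In it $s$ converges, which proves the first claim. The other claims follow from continuity of the residual.
\end{proof}

\section{Conclusion and outlook}
With balanced weights and a persistent normalized equilibrium, arbitrary switching can postpone the errors of an equilibrium seeking algorithm. It cannot prevent their sorted sizes from decaying geometrically.

Our bounds count communication rounds. The constants are large, and the coordinator's memory grows with time. The optimal dependence on $d$ and $\kappa$ remains open, as does the case in which $\bar x$ persists but its multiplier does not.

\appendix

\subsection{Algorithm derivation}

\subsubsection{Proof of Lemma~\ref{lem:sep}}
Standing Assumption~\ref{as:scale} gives $\|Wu\|\le\|u\|_W$, $\|C\|\le\frac12$ and $\|Cu\|\le\frac12\|u\|_W$. Hence
\[
\|Wu-C^\top\xi\|^2+\|\xi\|^2\le\tfrac94\,r(z,k)^2,
\]
and averaging proves the first claim.

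Fix $k\in T_t$, and put $e=x-\bar x$ and $s=\sigma-\bar\sigma$. Monotonicity of the $\partial\bar f_i$, weighted by $w_i$, and monotonicity of the normal cone of $\bR^M_{\ge0}$ give
\begin{align*}
\langle u-(I-A)e,\,e-u\rangle_W-\langle s,C(e-u)\rangle&\ge0,\\
\langle\xi+C(e-u),\,s-\xi\rangle&\ge0 .
\end{align*}
Their sum is
\begin{multline}\label{eq:sum}
\langle Wu-C^\top\xi,e\rangle+\langle\xi,s\rangle\ge r(z,k)^2+\langle(I-A)e,e\rangle_W\\
-\langle(I-A)e,u\rangle_W-\langle\xi,Cu\rangle .
\end{multline}
Jensen's inequality gives $\|(I-A)e\|_W^2\le2\ca D_k(e)$. By Young's inequality,
\begin{align*}
\langle(I-A)e,u\rangle_W&\le\tfrac34\ca D_k(e)+\tfrac23\|u\|_W^2,\\
\langle\xi,Cu\rangle&\le\tfrac34\|\xi\|^2+\tfrac1{12}\|u\|_W^2 .
\end{align*}
Expanding the squares in $\ca D_k$ shows that
\[
\langle(I-A)e,e\rangle_W=\ca D_k(e)+\tfrac12\textstyle\sum_j[w^\top(I-A)]_j\|e_j\|^2 .
\]
The vector $e$ is constant over the window, so the last term sums to zero by balance. The window average of the right side of \eqref{eq:sum} is therefore at least $\frac14r_t(z)^2+\frac1{4P}\sum_k\ca D_k(e)$. This gives \eqref{eq:sep}.\hfill$\blacksquare$

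\subsubsection{Validity of the cuts}

\begin{lemma}\label{lem:valid}
A run never ends if $\hat\kappa\ge\kappa$, $R\ge\|\bar z-z^\circ\|$, and $\bar z\in\ca Z_t$ for all its windows.
\end{lemma}
\begin{proof}
Expand $\|y'-\bar y\|^2$ and use \eqref{eq:sep} together with $\|g_t\|\le\frac32r_t$. This yields
\[
\|y'-\bar y\|^2\le\rho\|y_t-\bar y\|^2+\tfrac29\langle h_t,\theta_t-\bar\theta\rangle-\tfrac1{36}r_t^2 .
\]
By induction, every pair satisfies $b(\bar\theta)\ge\|y-\bar y\|^2\ge0$. So $\bar\theta$ stays in $K$.
\end{proof}

\subsubsection{Frames}

\begin{lemma}\label{lem:frame}
\textsc{Build} and \textsc{Check} can be realized by centroids with $\tau=4$, and by ellipsoids with $\tau=20d$.
\end{lemma}
\begin{proof}
\emph{Centroids.} \textsc{Build} returns $S$ and its centroid, which is a frame by (G2). \textsc{Check} keeps $(E,p)$ if $\vol S\ge\frac34\vol E$, and calls \textsc{Build} otherwise. Note that $\frac34<e^{-1/4}$.

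To see that a kept pair is a frame, let $p=0$ and suppose that $-\lambda a\notin S$ for some $a\in E$. Choose a linear function $\varphi$ with $\varphi<\varphi(-\lambda a)$ on $S$. The set
\[
(1-\lambda d)\big(E\cap\{\varphi\ge0\}\big)-\lambda a
\]
misses $S$, and it lies in $E$ by (G2) and convexity. By (G1), its volume is at least $(1-\frac1{4d})^de^{-1}\vol E>\frac14\vol E$. This contradicts $\vol S\ge\frac34\vol E$.

\emph{Ellipsoids.} \textsc{Build} starts from a ball containing $S$, and \textsc{Check} from the stored ellipsoid. While one of the $2d$ axis endpoints of $p+\frac1{2d}(E-p)$ is outside $S$, separate it from $S$ and apply (G3). For $S=Q_m+\delta_m\bB$, the test and the separation need one projection onto $Q_m$. The loop stops because $\vol S>0$. Then $S$ contains the convex hull of the endpoints, and hence the symmetric set $p+\frac1{2d^{3/2}}(E-p)$. This implies \eqref{eq:frame}.
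\end{proof}

\subsection{Convergence proof of TV--Cut--GNWE}
The next three lemmas concern a single run, and they do not assume that its cuts are valid. A \emph{transition} leads from one window to the next window of the same run. A superscript $+$ marks values after it. A transition contains at most one reset. If it contains none of order below $j$, then $p_0,\dots,p_{j-1}$ are unchanged, so
\begin{equation}\label{eq:nest}
Q_j^+\subseteq Q_j .
\end{equation}

The first lemma shows that what is learned near $p_m$ remains useful in all of $Q_m$, with a loss that does not depend on the scale.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $m\le\bar m$. If $X\subseteq Q_m$ is nonempty and has diameter at most $4\delta_m$, then $\eta X+(1-\eta)a'\subseteq Q_{m+1}$ for some $a'\in Q_m$. Moreover, $\eta\mu_m\le\mu_{m+1}\le\mu_m$.
\end{lemma}
\begin{proof}
Pick $a\in X$. By \eqref{eq:frame}, the point $a''=p_m-\lambda(a-p_m)$ lies in $S_m$, and $p_m=\eta a+(1-\eta)a''$. Choose $a'\in Q_m$ within $\delta_m$ of $a''$. The set $\eta X+(1-\eta)a'$ lies in $Q_m$ by convexity. Its points are within $4\eta\delta_m+\delta_m\le2\delta_m$ of $p_m$, which proves the first claim.

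Now let $b$ attain $\mu_{m+1}$, and take $X=\{a\}$ for any $a\in Q_m$. All listed functions are nonnegative on $K$, so
\[
\eta\,b(a)\le b(\eta a+(1-\eta)a')\le\mu_{m+1}.
\]
Thus $\eta\mu_m\le\mu_{m+1}$. The other inequality follows from $Q_{m+1}\subseteq Q_m$.
\end{proof}

\begin{lemma}[Resets]\label{lem:reset}
Let $n_m$ be the number of resets of order $m$ in the run. Then
\[
\textstyle\sum_{j\le m}(m-j+1)\,n_j\le2\Gamma^{m+1}.
\]
\end{lemma}
\begin{proof}
We track $\ln\vol E_m$. When level $m$ is created, $\vol E_m\le\lambda^{-d}(2R)^d\vol\bB$, and at all times $\vol E_m\ge\delta_m^d\vol\bB$. The logarithms of these two bounds differ by at most $3d\ell\Gamma^m$.

A reset of order $m$ lowers $\ln\vol E_m$ by at least $1/\tau$. The only other changes come from resets of order $j<m$. In that case $Q_m^+\subseteq Q_j$ by \eqref{eq:nest}, and $Q_m^+$ has diameter at most $4\delta_{m-1}$. Apply Lemma~\ref{lem:transfer} at the old levels $j,\dots,m-1$. It places a translate of $\eta^{m-j}Q_m^+$ inside $Q_m$, and hence a translate of $\eta^{m-j}S_m^+$ inside $S_m\subseteq E_m$. Therefore
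\[
\vol E_m^+\le\lambda^{-d}\vol S_m^+\le\eta^{-d(m-j+1)}\vol E_m .
\]
Sum the changes and use $\tau d\ell=\Gamma/6$ to obtain
\[
n_m\le\tfrac\Gamma6\Big(3\Gamma^m+\textstyle\sum_{j<m}(m-j+1)\,n_j\Big).
\]
If $n_j\le\Gamma^{j+1}$ for all $j<m$, the last sum is at most $\Gamma^{m+1}\sum_{i\ge1}(i+1)\Gamma^{-i}\le3\Gamma^m$. By induction, $n_m\le\Gamma^{m+1}$ for all $m$. The sum in the statement is then at most $\Gamma^{m+1}+3\Gamma^m$.
\end{proof}

Call a window \emph{$\eps$-exceptional} if it ends its run or if $\max\{r_t,\|\theta_{t+1}-\theta_t\|\}>\eps$.

\begin{lemma}[Counting]\label{lem:count}
For every $\eps\in(0,R]$, the run has at most $76\,\hat\kappa\Gamma^2\ln(216\,\hat\kappa R/\eps)$ windows that are $\eps$-exceptional.
\end{lemma}
\begin{proof}
\emph{Slopes.} From \eqref{eq:new} and $\|h_t\|\le\frac32r_t$,
\[
b'(\vartheta)-\rho\,b_t(\vartheta)\le\tfrac13r_t\|\theta_t-\vartheta\|-\tfrac1{36}r_t^2\le\|\theta_t-\vartheta\|^2 .
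\]
On $\theta^\circ+2R\bB$ the right side is at most $9R^2$. By induction, every function created in the run is at most $162\hat\kappa R^2$ on that ball. Unless the run ends, $b'$ is nonnegative somewhere in $\theta^\circ+R\bB$. Hence
\begin{equation}\label{eq:slope}
\|\nabla b'\|\le162\,\hat\kappa R .
\end{equation}

\emph{Choice of level.} Put $L=\ln(216^2\hat\kappa R^2/\eps^2)$, and let $m\ge0$ be the least integer with $\ell\Gamma^m\ge L$. Then
\begin{equation}\label{eq:level}
\ell\Gamma^m\le\Gamma L,\qquad 648\,\hat\kappa R\,\delta_m\le\eps^2/72,\qquad 4\delta_m\le\eps .
\end{equation}
At most $\Gamma^m$ windows are played before level $m$ exists. From then on, consider
\[
\Psi=\ln\big(1+72\,\mu_{m+1}/\eps^2\big).
\]
The value $\mu_0$ never increases, so $0\le\mu_{m+1}\le R^2$ and $0\le\Psi\le L$.

\emph{Transitions with a reset of order $j\le m$.} Here $Q_{m+1}^+\subseteq Q_j$, and a pair attaining $\mu_j$ is still in the list. By Lemma~\ref{lem:transfer},
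\[
\mu_{m+1}^+\le\mu_j\le\eta^{-(m-j+1)}\mu_{m+1}.
\]
So $\Psi$ rises by at most $(m-j+1)\ell$. By Lemma~\ref{lem:reset}, there are at most $2\Gamma^{m+1}$ such transitions, and together they raise $\Psi$ by at most $2\ell\Gamma^{m+1}$.

\emph{All other transitions.} Here $Q_{m+1}^+\subseteq Q_{m+1}$, so $\Psi$ does not rise. The set $Q_{m+1}$ has diameter at most $4\delta_m$ and contains both $\theta_t$ and $\theta_{t+1}$. Thus the window is exceptional only if $r_t>\eps$.

Suppose that $r_t>\eps$. We have $b_t(\theta_t)\le\mu_{\bar m+1}\le\mu_{m+1}$. With \eqref{eq:new}, \eqref{eq:slope} and \eqref{eq:level}, this gives
\[
\mu_{m+1}^+\le b'(\theta_t)+4\delta_m\|\nabla b'\|\le\rho\,\mu_{m+1}-\eps^2/72 .
\]
So $\Psi$ falls by at least $\ln(1/\rho)\ge1/(18\hat\kappa)$. This can happen at most $18\hat\kappa(L+2\ell\Gamma^{m+1})$ times.

\emph{Total.} Including a possible last window, the number of exceptional windows is at most
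\[
\Gamma^m+1+2\Gamma^{m+1}+18\hat\kappa(L+2\ell\Gamma^{m+1})\le38\,\hat\kappa\Gamma^2L,
\]
by \eqref{eq:level} and $\ell>2$. Finally, $L\le2\ln(216\hat\kappa R/\eps)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th}}
Each restart doubles $R$ and $\hat\kappa$. If there were infinitely many runs, one of them would start after $\bar k$ and satisfy the hypotheses of Lemma~\ref{lem:valid}, which is a contradiction. So there are finitely many runs, and there is $\bar R\ge R_0$ with $\|\theta_t-\bar\theta\|\le\bar R$ for all $t$.

Put $a_t=\|y_t-\bar y\|$. For windows with $tP\ge\bar k$, Lemma~\ref{lem:sep} gives
\begin{equation}\label{eq:y}
a_t^2\le6\kappa\,r_t\,(a_t+\bar R).
\end{equation}
Let $0<\eps\le R_0$ and $\eps'=\eps^2/(120\kappa\bar R)\le\eps/4$. The function $a^2/(a+\bar R)$ increases with $a\ge0$. So for these windows, $r_t\le\eps'$ implies $a_t\le\eps/4$.

If $tP\ge\bar k$ and neither $t$ nor $t+1$ is $\eps'$-exceptional, it follows that
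\[
\Delta_t\le r_t+\|\theta_{t+1}-\theta_t\|+a_t+a_{t+1}\le\eps .
\]
Consequently,
\begin{equation}\label{eq:final}
\ca B(\eps)\le\lceil\bar k/P\rceil+2\,\#\{\eps'\text{-exceptional windows}\}.
\end{equation}

(i) Apply Lemma~\ref{lem:count} to each of the finitely many runs and use \eqref{eq:final}. This gives the bound for $\eps\le\min\{1,R_0\}$. Since $\ca B$ is nonincreasing, the bound extends to $(0,1]$ after enlarging $c_0$. For every integer $j\ge c_0\ln2$, at most $j$ of the $\Delta_t$ then exceed $2e^{-j/c_0}$. Hence $\sum_t\Delta_t^a<\infty$ for all $a>0$. The case $a=1$ gives finite length and convergence.

(ii) By Lemma~\ref{lem:valid} there is a single run, and we may take $\bar R=2R_0$. Lemma~\ref{lem:count} and \eqref{eq:final} give
\[
\ca B(\eps)\le152\,\kappa_0\Gamma^2\ln\big(216\cdot240\,\kappa_0^2R_0^2/\eps^2\big),
\]
and $216\cdot240<228^2$.

(iii) For $k\in T_t$ we have $r(z_t,k)\le\sqrt P\,r_t$, which tends to zero. The residual is jointly continuous in the state and the data, so it vanishes at $z^*$ for every cluster point of the data. If the data take finitely many values, every value taken after some time is a cluster point.

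(iv) A run that starts after $\bar k$ repeats only windows after $\bar k$, so there is again a last run. Lemma~\ref{lem:count} applies to this run, repetitions included. It shows that $r_t\to0$ and that $\theta_t$ converges to some $\theta^*$.

By \eqref{eq:y}, $y_t\to\bar y$ along all windows, original or repeated, whose data come from times $k\ge\bar k$. Each such window of the last run is evaluated infinitely often, at states tending to $(\bar y,\theta^*)$ and with residuals tending to zero. By continuity, $(\bar y,\theta^*)$ has zero residual in all of them, so it is a pn--ENWE.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{source} C. Cenedese, G. Belgioioso, S. Grammatico, and M. Cao, ``Time-varying constrained proximal type dynamics in multi-agent network games,'' arXiv:1911.08443, 2019.
\bibitem{gram} S. Grammatico, ``Proximal dynamics in multiagent network games,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, 2018.
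\bibitem{async} C. Cenedese, G. Belgioioso, Y. Kawano, S. Grammatico, and M. Cao, ``Asynchronous and time-varying proximal type dynamics in multi-agent network games,'' arXiv:1909.11203, 2019.
\bibitem{fullmer} D. Fullmer and A. S. Morse, ``A distributed algorithm for computing a common fixed point of a finite family of paracontractions,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018.
\bibitem{bng} G. Belgioioso, A. Nedi\'c, and S. Grammatico, ``Distributed generalized Nash equilibrium seeking in aggregative games on time-varying networks,'' arXiv:1907.00191, 2019.
\bibitem{duv} B. Duvocelle, P. Mertikopoulos, M. Staudigl, and D. Vermeulen, ``Multi-agent online learning in time-varying games,'' arXiv:1809.03066, 2018.
\bibitem{bianchi} M. Bianchi, E. Benenati, and S. Grammatico, ``Linear convergence in time-varying generalized Nash equilibrium problems,'' arXiv:2304.09593, 2023.
\bibitem{gladin} E. Gladin, I. Kuruzov, F. Stonyakin, D. Pasechnyuk, M. Alkousa, and A. Gasnikov, ``Solving strongly convex-concave composite saddle point problems with a small dimension of one of the variables,'' arXiv:2010.02280, 2020.
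\bibitem{fomin} I. Fomin and A. V. Gasnikov, ``Saddle-point problems with a low-dimensional block do not need accurate inner solves,'' arXiv:2609.32441, 2026.
\bibitem{golla} S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, and J. Schneider, ``Contextual recommendations and low-regret cutting-plane algorithms,'' arXiv:2106.04819, 2021.
\bibitem{cai} Y. Cai \emph{et al.}, ``Efficient online inverse optimization with $O(d)$ regret,'' arXiv:2609.13440, 2026.
\bibitem{argue} C. J. Argue, S. Bubeck, M. B. Cohen, A. Gupta, and Y. T. Lee, ``A nearly-linear bound for chasing nested convex bodies,'' in \emph{Proc. SODA}, 2019.
\bibitem{bubeck} S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, ``Chasing nested convex bodies nearly optimally,'' in \emph{Proc. SODA}, 2020.
\bibitem{liu} A. Liu, R. Paes Leme, and J. Schneider, ``Optimal contextual pricing and extensions,'' in \emph{Proc. SODA}, 2021.
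\bibitem{grun} B. Gr\"unbaum, ``Partitions of mass-distributions and of convex bodies by hyperplanes,'' \emph{Pacific J. Math.}, vol.~10, 1960.
\bibitem{bf} T. Bonnesen and W. Fenchel, \emph{Theorie der konvexen K\"orper}. Springer, 1934.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{rosen} J. B. Rosen, ``Existence and uniqueness of equilibrium points for concave $n$-person games,'' \emph{Econometrica}, vol.~33, 1965.
\bibitem{mart} B. M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Syst. Control Lett.}, vol.~6, 1985.
\bibitem{milne} S. C. Milne, ``Peano curves and smoothness of functions,'' \emph{Adv. Math.}, vol.~35, 1980.
\end{thebibliography}

\end{document}
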